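# DISCRETE MOMENT PROBLEMS WITH ORDER CONSTRAINTS: WHEN ARE THE EXTREMAL DISTRIBUTIONS INDEPENDENT OF THE OBJECTIVE FUNCTION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete moment problems on $n+1$ points in which $m$ moments are given and the probabilities must respect a given partial order. We ask for which orders one distribution minimizes, and another maximizes, the expectations of all convex functions of order $m+1$ simultaneously, for every support and all feasible moments. For $m\ge1$ and $n\ge m+4$ the answer is complete. These are the orders generated by comparisons of neighboring probabilities, together with one exceptional family for odd $m$ and another for even $m$. For comparisons of neighbors, which describe multimodal distributions with known turning points, the extremal distributions are characterized explicitly. Applications to the probability of a union of events and to reliability are given.

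*Mathematics subject classification:* 60E15, 90C05, 06A07.

*Keywords and phrases:* Discrete moment problem, order constraints, higher order convexity, multimodal distributions.

## 1. Introduction

Consider a random variable $\xi$ with possible values $z_0<\dots<z_n$ and unknown probabilities $p_i=P(\xi=z_i)$. We are given the moments $\mu_k=E(\xi^k)$, $k=1,\dots,m$, where $1\le m<n$. We also know that some values are at least as likely as others, and we record this information as a strict partial order $\prec$ on $N=\{0,\dots,n\}$. With $f_i=f(z_i)$ and $\mu_0=1$, the sharp bounds for $E[f(\xi)]$ are the optimum values of

$$\min(\max)\ \sum_{i=0}^n f_ip_i$$

subject to

$$\sum_{i=0}^n z_i^kp_i=\mu_k,\quad k=0,\dots,m,\tag{1.1}$$

$$p_i\le p_j\ \text{ whenever } i\prec j,\qquad p_i\ge0,\quad i\in N.$$

Without order constraints this is the problem of Prékopa [7]. If the divided differences of $f$ of order $m+1$ are positive, its dual feasible bases do not depend on $f$, so two distributions furnish the bounds for all such functions. Subasi, Subasi and Prékopa [9] carried this over to increasing and decreasing distributions. For unimodal distributions with known mode they did so after dropping one inequality, which they then restore by reoptimization.

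Further bounds under unimodality are given in [10, 11], and log-concavity and increasing failure rate are treated in [1]. Optimal solutions that do not depend on $f$ go back to the Markov–Krein theory [5]. In actuarial mathematics they are called $s$-convex extrema; see [3], and [6] for multiply monotone distributions.

Each of these works starts from a particular shape. In this paper we ask the converse question: *which order constraints have extremal distributions that do not depend on $f$?* We know of no earlier treatment of it.

A pair $(i,j)$ is a *cover* if $i\prec j$ and no $y$ satisfies $i\prec y\prec j$. Thus the covers are the irredundant comparisons in (1.1). A cover is *short* if $|i-j|=1$ and *long* otherwise. An element $i$ is *maximal* if there is no $j$ with $i\prec j$. We distinguish three types of orders.

**TYPE 1.** All covers are short.

**TYPE 2.** The number $m$ is odd, and there is exactly one long cover, either $(0,n)$ or $(n,0)$.

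**TYPE 3.** The number $m$ is even, and the long covers are $(1,n)$, or $(n-1,0)$, or both. If $(1,n)$ is a cover, then $0$ is maximal. If $(n-1,0)$ is a cover, then $n$ is maximal.

Type 1 allows any prescribed pattern of rises and falls, and it contains the three shapes of [9] without relaxation. We prove that all three types have the required property on every support and that, for $n\ge m+4$, no other order has. For instance, in this range the single constraint $p_0\le p_n$ qualifies exactly for odd $m$, the constraint $p_1\le p_n$ exactly for even $m$, and the constraint $p_n\le p_1$ never.

Section 2 collects the tools. Section 3 contains the classification and the structure of the extremal distributions for Type 1. Section 4 deals with the binomial moment problem. Numerical examples and applications follow in Sections 5 and 6.

## 2. Basic Notions and Theorems

We write $[a,b]=\{a,\dots,b\}$, which is empty if $b<a$. The unit vectors are $e_0,\dots,e_n$, and $U(x)=\{y:x\preceq y\}$. The cone of nonnegative vectors satisfying the order constraints is denoted by $C$.

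Throughout, *convex* means that all divided differences of order $m+1$ are positive, and *weakly convex* that they are nonnegative. As is well known, it makes no difference whether this is required for consecutive points or for arbitrary ones. An order is *universal* on a given support if, for every feasible moment vector, each of the two problems (1.1) has a solution which is optimal for all weakly convex $f$.

The following result is due to Prékopa [7].

**THEOREM 1.** *If $f$ is convex and there are no order constraints, then the dual feasible bases of* (1.1) *are given by the following sets of $m+1$ subscripts:*

| | $m+1$ even | $m+1$ odd |
|---|---|---|
| min problem | $\{i,i+1,\dots,j,j+1\}$ | $\{0,i,i+1,\dots,j,j+1\}$ |
| max problem | $\{0,i,i+1,\dots,j,j+1,n\}$ | $\{i,i+1,\dots,j,j+1,n\}$ |

The next two lemmas are classical [4, 5]. The determinant argument is also used in [9]. Zeros are ignored when sign changes are counted.

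**LEMMA 1.** *Let $d\ne0$ satisfy $\sum_i z_i^kd_i=0$ for $k=0,\dots,m$. Then $d$ has at least $m+1$ sign changes. If it has exactly $m+1$ and $f$ is convex, then $f^Td$ is nonzero and has the sign of the last nonzero component of $d$.*

*Proof.* With at most $m$ sign changes, some polynomial of degree at most $m$ would have the sign of $d$ wherever $d\ne0$. This contradicts the hypothesis.

With exactly $m+1$ sign changes, split the support of $d$ into $m+2$ successive groups of constant sign. For each group form the column $\sum|d_y|(1,z_y,\dots,z_y^m,f_y)^T$. By multilinearity, the determinant of these columns is positive, and so is its leading minor of order $m+1$. Replace the last column by the alternating sum of all columns in which it has coefficient $+1$. This sum is $(0,\dots,0,\pm f^Td)^T$, where $\pm$ is the sign of the last group. The assertion follows. □

**LEMMA 2.** *If $g$ is convex, there are no $y_1<\dots<y_{m+2}$ with $(-1)^{m-\ell}g_{y_\ell}\le0$ for all $\ell$. Consequently, if $g$ or $-g$ is convex, there are no $m+3$ points at which $g$ is alternately nonnegative and nonpositive.*

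*Proof.* In the divided difference on these points, the coefficient of $g_{y_\ell}$ has sign $(-1)^{m-\ell}$. This proves the first assertion. For the second, apply it to the first or to the last $m+2$ points. □

The lemma remains true for positively weighted sums of $g$ over disjoint successive intervals, since a suitable point can be chosen from each interval.

**LEMMA 3.** *On a nonempty polytope in $\mathbb R^{n+1}$, every convex $f$ has a unique minimizer if and only if some point minimizes all weakly convex $f$. The same holds for maximizers.*

*Proof.* The convex functions form an open convex set. Under uniqueness, this set is partitioned into the open sets on which a given vertex is the unique minimizer. By connectedness only one vertex occurs. It also minimizes every weakly convex $f$, as we see from $f+\varepsilon z^{m+1}$ with $\varepsilon\downarrow0$.

Conversely, let $q$ minimize all convex functions, and let $p\ne q$ also minimize a convex $f$. For small $\varepsilon>0$ the function $f+\varepsilon(q-p)$ is convex, and its objective value at $p$ is smaller than at $q$. This is a contradiction. □

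## 3. The Case of the Power Moment Problem

Our main result is the following.

**THEOREM 2.** *Let $m\ge1$ and $n\ge m+4$. For a partial order on $N$ the following are equivalent.*

(a) *The order is of Type 1, 2 or 3.*

(b) *The order is universal on every support $z_0<\dots<z_n$.*

(c) *For every support and every feasible moment vector, each of the two problems* (1.1) *with $f(z)=z^{m+1}$ has a unique optimal solution.*

Lemma 3 shows that (b) implies (c). We prove that (a) implies (b) in Section 3.1, and that (c) implies (a) in Section 3.2.

### 3.1. The Case of an Order of Type 1, 2 or 3

For later use we allow positive reference weights $r_0,\dots,r_n$ and replace the order constraints by

$$p_i/r_i\le p_j/r_j\quad\text{whenever } i\prec j.\tag{3.1}$$

**THEOREM 3.** *Let $n>m\ge1$. An order of Type 1, 2 or 3 is universal on every support. This remains true with the constraints* (3.1), *for any positive weights.*

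*Proof.* By Lemma 3 it suffices to prove uniqueness. Suppose that $f$ is convex and that $p\ne q$ are optimal in the same problem. Put $d=p-q$.

By linear programming duality there is a vector $g$, differing from $f$ or $-f$ by a polynomial of degree at most $m$, such that

$$g=\sum_{\text{covers }(i,j)}\lambda_{ij}\Big(\frac{e_j}{r_j}-\frac{e_i}{r_i}\Big)+\sum_{y\in N}\rho_ye_y,\qquad\lambda_{ij},\rho_y\ge0.\tag{3.2}$$

Complementary slackness holds for both $p$ and $q$. Hence $\lambda_{ij}>0$ implies $d_i/r_i=d_j/r_j$, and $\rho_y>0$ implies $d_y=0$.

Since $f^Td=0$, Lemma 1 gives at least $m+2$ sign changes of $d$. Among the maximal intervals on which $d$ has a constant nonzero sign, choose $J_1<\dots<J_{m+3}$ with alternating signs. Let $\chi_\ell$ be the indicator of $J_\ell$, and put

$$\gamma_\ell=\sum_{y\in J_\ell}g_y|d_y|,\qquad\kappa_{ij}=\lambda_{ij}|d_i|/r_i\ge0.$$

The terms $\rho_ye_y$ contribute nothing to $\gamma_\ell$. A cover contributes $\kappa_{ij}(\chi_\ell(j)-\chi_\ell(i))$. For a short cover this is zero, because $\kappa_{ij}>0$ places $i$ and $j$ in the same maximal interval. Therefore

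$$\gamma_\ell=\sum_{\text{long covers }(i,j)}\kappa_{ij}\big(\chi_\ell(j)-\chi_\ell(i)\big).\tag{3.3}$$

For each type we derive a contradiction to Lemma 2.

***Type 1.*** All $\gamma_\ell$ vanish, so they are alternately nonnegative and nonpositive.

***Type 2.*** If the coefficient of the long cover is zero, all $\gamma_\ell$ vanish. If it is positive, then $d_0$ and $d_n$ have the same sign. As $m$ is odd, $d$ has opposite signs on $J_1$ and $J_{m+3}$, so we cannot have both $0\in J_1$ and $n\in J_{m+3}$. Thus at most one $\gamma_\ell$ is nonzero, and the sequence again alternates weakly.

***Type 3.*** Put $\kappa_{ij}=0$ for an absent cover. For $2\le\ell\le m+2$ the interval $J_\ell$ contains neither $0$ nor $n$, so $\gamma_\ell\le0$. For $3\le\ell\le m+1$ it also avoids $1$ and $n-1$, so $\gamma_\ell=0$. Since $m$ is even, we can choose $y_\ell\in J_\ell$ with

$$(-1)^{\ell-1}g_{y_\ell}\ge0,\qquad\ell=2,\dots,m+2.$$

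If $\kappa_{1n}=0$, then $\gamma_1\ge0$, and we choose $y_1\in J_1$ with $g_{y_1}\ge0$. If $\kappa_{1n}>0$, then $0$ is maximal, so $g_0\ge0$ by (3.2), and we take $y_1=0$. Symmetrically, there is $y_{m+3}>y_{m+2}$ with $g_{y_{m+3}}\ge0$. These $m+3$ points contradict Lemma 2. □

**REMARK 1.** The conclusion for Type 1 holds for every finite system of constraints

$$ap_y-bp_{y+1}\le c,\qquad ab\ge0.$$

Indeed, such a constraint contributes a multiple of $ae_y-be_{y+1}$ to $g$, and only if $ad_y=bd_{y+1}$. Either both sides vanish, or $d_y$ and $d_{y+1}$ have the same sign. In both cases the contribution to every $\gamma_\ell$ is zero. So bounds on single probabilities, on neighboring differences and on neighboring ratios may be combined freely. Bounds on single probabilities alone give the discrete form of Markov's classical problem with a bounded density.

### 3.2. The Case of Any Other Order

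We call $g\in\mathbb R^{n+1}$ a *certificate* if it has the following properties.

(i) $g^Tv\ge0$ for all $v\in C$.

(ii) $g^Tv=0$ for $m+2$ linearly independent vectors $v\in C$.

(iii) There is a set $M\subset[1,n]$ with $|M|=m$ such that the numbers

$$(-1)^{|M\cap[1,y]|}(g_y-g_{y-1}),\qquad y\in[1,n]\setminus M,$$

are all positive or all negative.

**LEMMA 4.** *If $g$ is a certificate, then $g_y=Q(z_y)$, $y\in N$, for some support and some polynomial $Q$ of degree $m+1$ with simple real roots. On this support, assertion* (c) *of Theorem* 2 *fails.*

*Proof.* Cut $N$ between $y-1$ and $y$ for each $y\in M$. On the resulting $m+1$ segments, $g$ is strictly monotone in alternating directions.

Let $T_{m+1}$ be the Chebyshev polynomial and let $K>\max|g_y|$. The polynomial $Q=\pm KT_{m+1}$ has $m+1$ successive open intervals of monotonicity in $(-1,1)$, and it maps each of them onto $(-K,K)$. Choose its sign so that the directions agree with those of $g$. For $y$ in the $\ell$th segment, let $z_y$ be the solution of $Q(z)=g_y$ in the $\ell$th interval. Then $z_0<\dots<z_n$.

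Let $q$ be the sum of the vectors in (ii), normalized to total mass $1$, and prescribe the moments of $q$. The span of these $m+2$ vectors contains some $d\ne0$ whose moments of orders $0,\dots,m$ vanish. For small $\varepsilon>0$, both vectors $q\pm\varepsilon d$ are positive combinations of the vectors in (ii). Hence both are feasible, and by (i) both minimize $E[Q(\xi)]$. So they both minimize or both maximize $E(\xi^{m+1})$. □

We build certificates from chains of upper sets, which is the usual way to describe the faces of an order polytope [8]. Take $X\subset N$ and a *listing* $x_1,x_2,\dots$ of $X$ in which $x'$ comes before $x$ whenever $x\prec x'$. Put

$$W_0=\emptyset,\qquad W_\ell=U(x_1)\cup\dots\cup U(x_\ell),\qquad B(x_\ell)=W_\ell\setminus W_{\ell-1}.$$

The sets $B(x)$ are disjoint and have three properties.

(P1) $B(x)\subset U(x)$ and $B(x)\cap X=\{x\}$.

(P2) If $x\preceq y\preceq y'$ and $y'\in B(x)$, then $y\in B(x)$.

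(P3) If $(i,j)$ is a cover with $i\in X$, $j\notin X$, and $X\cap U(i)$ is listed first, then $j\in B(i)$.

The first follows from the rule for listings, and the second holds because each $W_\ell$ is closed upwards. For the third, the elements listed before $i$ are strictly above $i$, so none of them is below $j$.

Given numbers $w_y>0$ for $y\notin X$, define

$$g_y=w_y\quad(y\notin X),\qquad g_x=-\sum_{y\in B(x)\setminus\{x\}}w_y\quad(x\in X).\tag{3.4}$$

This $g$ is a nonnegative combination of unit vectors and of vectors $e_y-e_x$ with $x\prec y$, so it satisfies (i). The indicators of the $|X|$ nonempty sets $W_\ell$ belong to $C$, are linearly independent, and are orthogonal to $g$. The remaining task is to arrange (iii).

**THEOREM 4.** *Let $m\ge1$ and $n\ge m+4$. Every order which is not of Type 1, 2 or 3 has a certificate.*

*Proof.* Call a cover $(i,j)$ *rightward* if $j\ge i+2$. Put $E=(0,n)$ for odd $m$ and $E=(1,n)$ for even $m$. The reflection $y\mapsto n-y$ preserves the three types and takes certificates to certificates. We may therefore assume one of the following.

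(A) There is a rightward cover other than $E$.

(B) The number $m$ is even, $E$ is the only rightward cover, and $0$ is not maximal.

In situation (A), choose a rightward cover $(i,j)\ne E$ with $j$ as large as possible. In Cases 1 and 2 below, $X$ contains $i$ and its neighbors but not $j$. We list $X\cap U(i)$ first, so that $j\in B(i)$, and we use (3.4) with

$$w_y=|y-i|\quad(y<j),\qquad w_y=n^2+y\quad(y\ge j).$$

Call a neighbor $x=i\pm1$ *light* if $B(x)\subset[0,j-1]$. A light neighbor satisfies $g_i<-n^2\le g_x$. We claim that

$$\text{if $x$ is not light, then $j<n$ and $E$ is a cover with both ends in $B(x)$.}\tag{3.5}$$

To see this, take a chain of covers from $x$ to an element of $B(x)\cap[j,n]$. By (P2) the chain lies in $B(x)$. It contains a cover $(u,v)$ with $u<j\le v$. Since $j\in B(i)$, we have $v>j$. So $(u,v)$ is rightward, and the choice of $j$ forces $(u,v)=E$. This proves (3.5).

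***Case 1: situation* (A) *with $i\ge1$.*** Choose integers $s,h,t$ such that

$$s+2h+t=m-1,\qquad0\le s\le i-1,\quad0\le2h\le j-i-2,\quad0\le t\le n-j.$$

The three upper limits add up to $n-3$. If $(i,j)\ne(1,n)$, every total from $0$ to $n-4$ is attainable. If $(i,j)=(1,n)$, then $m$ is odd, and $2h=m-1$ works. Put

$$X=[0,s-1]\cup[i-1,i+1+2h]\cup[n-t+1,n],$$

so that $|X|=m+2$.

By (3.5), at least one neighbor of $i$ is light. Let $u=i$ if $i+1$ is light and $u=i+1$ otherwise, and put

$$M=[1,s]\cup\{u\}\cup[i+2,i+1+2h]\cup[n-t+1,n].$$

Then $|M|=m$. Recall that $g\le0$ on $X$, and that $w_y$ increases as $y$ moves away from $i$. Let $y\notin M$.

- If $y<u$, then $g_y<g_{y-1}$ and $|M\cap[1,y]|=s$.
- If $y>u$, then $g_y>g_{y-1}$ and $|M\cap[1,y]|$ is $s+1$ or $s+1+2h$.

Thus (iii) holds.

***Case 2: situation* (A) *with $i=0$.*** Choose $h,t$ such that

$$2h+t=m,\qquad0\le2h\le j-2,\quad0\le t\le n-j.$$

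If $j<n$, every total up to $n-3$ is attainable. If $j=n$, then $m$ is even, and $2h=m$ works. When $m$ is even and $j\le n-2$, we also require $t\ge2$. This is possible because even values $t\ge2$ produce every even total from $2$ to $n-4$. Put

$$X=[0,1+2h]\cup[n-t+1,n],\qquad M=X\setminus\{0,1\}.$$

If $1$ is light, then for every $y\in[1,n]\setminus M$ we have $g_y>g_{y-1}$, and $|M\cap[1,y]|$ is even. So $g$ is a certificate.

Otherwise, (3.5) and (P1) show that $E=(1,n)$ is a cover, $m$ is even, $j<n$, $n\in B(1)$ and $t=0$. By our choice of $t$, we then have $j=n-1$. We turn to this case.

***Case 3: the remainder of situation* (A).** Here $m$ is even, $(0,n-1)$ and $(1,n)$ are covers, and the only other possible cover ending in $n$ is $(n-1,n)$.

Take now $X=[0,m+2]\subset[0,n-2]$. List $X\cap U(0)$ first and, subject to this, list $1$ as late as possible. If $1$ has an immediate successor $x$ in the listing, then $x\prec1$, since otherwise the two could be interchanged.

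By (P3), $n-1\in B(0)$. We check that still $n\in B(1)$. If not, some $x'\prec n$ is listed before $1$. It is not below $1$, so $x'\prec n-1\prec n$. As $(0,n-1)$ is a cover, $x'$ is not listed before $0$. Hence $0$ precedes $1$, which gives $1\notin U(0)$, while $n\in U(0)$. But then $n$ could not have belonged to $B(1)$ in Case 2.

Use (3.4) with strictly increasing weights, where $w_{n-1}=5$, $w_n=6$, and the others sum to less than $1$. Then

$$g_0\le-5,\qquad-7<g_1\le-6,\qquad g_2>-1.$$

Add $2(e_1-e_x)$ to $g$, or add $2e_1$ if $1$ is listed last. Property (i) is preserved. Orthogonality is lost for only one of the $m+3$ sets $W_\ell$, so (ii) holds. The new vector satisfies

$$g_0<g_1<g_2,\qquad g_{m+2}\le0<g_{m+3}<\dots<g_n.\tag{3.6}$$

Since $m$ is even, (iii) holds with $M=[3,m+2]$.

***Case 4: situation* (B).** The only cover starting at $0$ is $(0,1)$, so $U(0)=\{0\}\cup U(1)$. Take $X=[0,m+2]$. List $X\cap U(1)$ first and $0$ next, so that $B(0)=\{0\}$ and, by (P3), $n\in B(1)$.

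Use strictly increasing weights, where $w_n=6$ and the others sum to less than $1$. Then $g_0=0$, $-7<g_1\le-6$ and $g_2>-1$. Add $4(e_1-e_0)$ to $g$. As in Case 3, properties (i) and (ii) and the inequalities (3.6) hold, and we obtain a certificate. □

Theorem 4 and Lemma 4 complete the proof of Theorem 2.

**REMARK 2.** Types 2 and 3 have no order in common. Hence, for $n\ge m+5$, an order is universal on all supports for both $m$ and $m+1$ moments if and only if it is of Type 1.

**REMARK 3.** Some restriction on $n$ is necessary. For $n=m+1$ every order is universal, by Lemmas 1 and 3. We do not classify the cases $n=m+2$ and $n=m+3$.

### 3.3. The Extremal Distributions for Type 1

For Type 1, the patterns of Theorem 1 survive if each basic point is allowed to spread into a plateau.

**THEOREM 5.** *Let $n>m\ge1$, let the order be of Type 1, and let $f$ be convex. A feasible $q$ is optimal in the min (max) problem* (1.1) *if and only if there are a set $X$ from the min (max) row of Theorem* 1 *and disjoint intervals $B_x$, $x\in X$, with*

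$$x\in B_x\subset U(x),$$

*such that $q$ is constant on each $B_x$ and zero elsewhere.*

*Proof.* Let $q$ have this form, let $p\ne q$ be feasible, and put $d=p-q$. Outside the intervals we have $d\ge0$.

For a pair $\{i,i+1\}$ of $X$ we have $B_i=[a,i]$ and $B_{i+1}=[i+1,b]$. All covers are short, so $d$ is nonincreasing on the first interval and nondecreasing on the second. Its negative components there occupy one interval, which accounts for at most two sign changes. For an unpaired $0$ or $n$, the negative components occupy an initial or a final segment of $N$, which accounts for at most one.

The total is at most $m+1$, and by Lemma 1 all these sign changes occur. The last nonzero component of $d$ is therefore positive in the min problem and negative in the max problem. By Lemma 1, $q$ is the unique optimum.

It remains to show that every feasible moment vector is attained by a distribution in $C$ of the stated form. The moment vectors so attained form a finite union of compact sets. The feasible ones form a convex set with interior points in $\mathbb R^m$, because $C$ has interior points. By density, we may thus assume that $(\mu_0,\dots,\mu_m)$ is not a linear combination of $m$ vectors of the form $\sum_{y\in J}(1,z_y,\dots,z_y^m)$, with $J$ an interval.

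Let $q$ solve the min problem, and take the convex vector $g$ of (3.2) with all $r_y=1$. Cut $N$ between any two neighbors that are not joined by a cover with positive multiplier. On each piece $q$ is constant. The sum of $g$ over a piece is nonnegative, and it is zero if $q>0$ there.

The number of pieces with $q>0$ is at least $m+1$ by our assumption, and at most $m+1$ by Lemma 2. Denote them by $I_1<\dots<I_{m+1}$, and put $\varepsilon_\ell=(-1)^{m+1-\ell}$ for $\ell=0,\dots,m+1$.

Split $I_\ell$ into two nonempty parts between $y$ and $y+1$. Lemma 2, applied to the resulting $m+2$ intervals, shows that the sum of $g$ over the left part has sign $-\varepsilon_\ell$. By (3.2), this sum is negative if $y\prec y+1$ and positive if $y+1\prec y$. Thus $I_\ell$ is a chain. Its least element is its left endpoint if $\varepsilon_\ell=1$ and its right endpoint if $\varepsilon_\ell=-1$.

Next, let $y$ lie in the gap following $I_\ell$, where $\ell=0$ denotes the gap before $I_1$. Lemma 2, applied to $\{y\}$ and the $m+1$ pieces, gives $\varepsilon_\ell g_y>0$. A gap is a union of pieces, so the sum of $g$ over it is nonnegative. Hence the gap is empty when $\varepsilon_\ell=-1$.

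The least elements of the $I_\ell$ therefore form a set from the min row of Theorem 1. In the max problem $-g$ is convex, all $\varepsilon_\ell$ change sign, and we obtain the max row. □

## 4. The Case of the Binomial Moment Problem

Now let $z_i=i$, and let $\xi$ count how many of $n$ events occur. Knowledge of the binomial moments $S_k=E\binom{\xi}{k}$, $k\le m$, is equivalent to knowledge of $\mu_1,\dots,\mu_m$, so Theorems 3 and 5 apply.

The counterexamples of Section 3.2 use a support adapted to the order. They do not decide which orders are universal on the single support $\{0,\dots,n\}$. The classification does hold there, however, if probabilities are compared relative to a reference distribution.

**THEOREM 6.** *Let $m\ge1$, $n\ge m+4$ and $z_i=i$. The constraints* (3.1) *are universal for every choice of positive weights if and only if the order is of Type 1, 2 or 3.*

*Proof.* Sufficiency is part of Theorem 3. For any other order take a certificate $g$, with the support and the polynomial $Q$ of Lemma 4. Choose an increasing homeomorphism of the line that carries this support onto $N$, and move the roots of $Q$ by it. We obtain a polynomial $\tilde Q$ of degree $m+1$ such that $\tilde Q(y)$ and $g_y$ have the same sign for every $y\in N$.

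Put $r_y=g_y/\tilde Q(y)$, and $r_y=1$ if both numbers vanish. The nonnegative solutions of (3.1) are the vectors $p_y=r_yv_y$ with $v\in C$, and $\sum_y\tilde Q(y)p_y=g^Tv$. The last paragraph of the proof of Lemma 4 now yields two optimal solutions for $f(z)=z^{m+1}$. By Lemma 3 the constraints are not universal. □

The probability of the union corresponds to $f=(0,1,\dots,1)$, and $(-1)^mf$ is weakly convex. For Types 1–3, its sharp bounds are therefore the values of $1-p_0$ at the two extremal distributions.

***The lower bound for $P(\xi\ge1)$ for Type 1 and $m=2$.*** By Theorem 5, the minimizing distribution $q$ is carried by three plateaus

$$[0,c]\subset U(0),\qquad[a,i]\subset U(i),\qquad[i+1,b]\subset U(i+1),\qquad c<a\le i<b.$$

Their heights are determined by the three moment equations, and any choice of plateaus with feasible heights gives $q$.

Let $G(x)=(x-a)(x-i-1)(x-b-1)$. The quadratic $G(x+1)-G(x)$ sums to zero over each of the last two plateaus. Its expectation is therefore $q_0\,(G(c+1)-G(0))$. This gives the sharp bound

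$$P(\xi\ge1)\ \ge\ 1-\frac{6S_2-2(a+b+i-1)S_1+a(b+i+1)+bi}{a(i+1)(b+1)-(a-c-1)(i-c)(b-c)}.\tag{4.1}$$

For $c=0$, $a=i$, $b=i+1$ this is the bound of Dawson and Sankoff [2]. For $c=0$, $a=1$, $b=i+1$ it is the lower bound for decreasing distributions in [9, (4.19)]. Here it is obtained for every pattern of rises and falls.

## 5. Numerical Examples

**EXAMPLE 1.** Take the unimodal problem of [9, Example 5], with $n=10$, mode $6$, $S_1=5.556$ and $S_2=16.779$. The plateaus $[0,5]$, $[6,9]$, $\{10\}$ have heights $0.06665$, $0.14450$, $0.02215$, rounded to five places. These are feasible, so Theorem 5 proves optimality. Formula (4.1) gives

$$P(\xi\ge1)\ge1-43.986/660\approx0.93335,$$

which is the value found in [9] by reoptimization.

**EXAMPLE 2.** Let $n=6$, $S_1=3.25$, $S_2=5.65$, and prescribe the bimodal shape

$$p_0\le p_1\ge p_2\ge p_3\le p_4\le p_5\ge p_6.$$

The distributions

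$$p^{\min}=\tfrac1{320}(53,53,0,0,83,131,0),\qquad p^{\max}=\tfrac1{160}(0,43,43,4,4,33,33)$$

are feasible. They have the form required in Theorem 5, with $X=\{0,4,5\}$ and $X=\{2,3,6\}$ respectively. Hence they give the sharp bounds for every $f$ with nonnegative third differences. In particular $P(\xi\ge1)\ge0.834375$, compared with $0.735$ without shape information.

**EXAMPLE 3.** Knowing a most probable value, without unimodality, is not enough, even on an equally spaced support. Let $z_i=i$, $n=5$, $m=1$, $\mu_1=5/3$, and require $p_i\le p_0$ for all $i$.

If $p_4=p_5=0$, the equation for the mean becomes $p_2+4p_3=5p_0+2p_1$. So the only minimizer of $E(\xi-3)_+$ is $\frac13(1,0,1,1,0,0)$. It does not minimize $E(\xi-1)_+=\frac23+p_0$, because $\frac1{30}(7,7,7,7,2,0)$ is also feasible.

## 6. Applications

***Application 1. Reliability with common cause failures***

The number $\xi$ of failed components may have one peak for ordinary operation and another for a common shock. Suppose that its turning points and $S_1,\dots,S_m$ are known. By Theorem 3, it is enough to solve the two problems (1.1) once, with $f(z)=z^{m+1}$. The two solutions give the sharp bounds for

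- $P(\xi\ge1)$, the failure probability of the series system;
- $P(\xi=n)$, the failure probability of the parallel system;
- every $S_k$ with $k>m$, and $E(\theta^\xi)$ for every $\theta>0$.

Indeed, in each case the objective function or its negative is weakly convex.

***Application 2. Independent components with bounded odds***

Suppose that the components fail independently, with odds of failure between $\alpha$ and $\beta$, where $0<\alpha\le\beta$. Then $p_k$ is proportional to the $k$th elementary symmetric function of the odds. Consequently

$$\alpha(n-k)p_k\le(k+1)p_{k+1}\le\beta(n-k)p_k,\qquad k=0,\dots,n-1.$$

These valid inequalities may be added to the moment problem, alone or together with unimodality about a known mode. By Remark 1, the resulting linear programs again have one pair of optimal solutions for all the quantities listed above.
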